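# A SHORT CONVERGENCE PROOF FOR AN ADAPTIVE FULL-NEWTON STEP INFEASIBLE INTERIOR-POINT ALGORITHM FOR LINEAR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short, self-contained proof of the iteration bound for the adaptive infeasible interior-point algorithm of Asadi, Mansouri and Zangiabadi [1], with their threshold $\tau=\frac15$. The constraint matrix is assumed to have full row rank, and some optimal solution to satisfy $\|x^*+s^*\|_\infty\le\zeta$, where $\zeta$ determines the starting point. The proof rests on one pair of orthogonal vectors, which bounds the difference of the scaled new iterates directly. We show that the barrier update parameter $\theta$ never falls below $\frac1{11n}$, and we obtain the bound of [1], rounded up to an integer. The result holds whether or not $\theta$ is capped at $\frac1{4n}$.

*2010 Mathematics Subject Classification.* 90C51, 90C05.

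*Key words and phrases.* linear optimization, infeasible interior-point method, full-Newton step, adaptive updating.

## 1. Introduction

Infeasible interior-point methods (IIPMs) for linear optimization (LO) start from a positive point that may violate the equality constraints. Kojima, Megiddo and Mizuno [4] proved global convergence of such a method, and Zhang [10] and Mizuno [6] obtained polynomial bounds. Roos [7] designed an IIPM that takes only full Newton steps, and he later showed that its centering steps can be dropped [8]. Mansouri, Zangiabadi and Arzani [5] gave another method without centering steps, using the modified centering equation that appears in Zhang and Xu [9].

Asadi, Mansouri and Zangiabadi [1] made the barrier update parameter $\theta$ of the last method adaptive. Their main result [1, Theorem 3.9] bounds the number of iterations by

$$\frac1\theta\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon},\qquad \theta\in\Big[\frac1{11n},\frac1{4n}\Big].$$

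The simplest earlier analysis of a one-step method that we know is that of Roos [8], and its plan is shared by [1] and by the later paper [3]. Positivity is proved by continuity along the step. The scaled directions are then estimated through the intersection point of two affine spaces, that point through the $1$-norms of the iterates, and those norms through an orthogonality relation.

In this paper, we replace this chain by a direct argument, under the rank and boundedness assumptions of [1]. The sum of the scaled new iterates is known and positive, so only their difference has to be estimated. We read it off from one pair of orthogonal vectors (Lemma 3.3). No projection, intersection point or continuity argument is needed. The main term of the estimate is half of the one given by the earlier plan, and for this reason the adaptive test of [1] can be used exactly as printed.

Several ingredients are known. Comparing an iterate with a convex combination of the starting point and an optimal solution is classical; see [6] and [1, Lemma 3.8]. The resulting quantity $n+\|v\|^2$ occurs in [8]. Writing a product through a sum and a difference, and passing from $e-v^2$ to $e-v$, are standard devices [1, 2, 3]. The step that we have not seen elsewhere is the use of the weight $1-\frac\theta2$ in Lemma 3.3. In addition, Lemma 3.2 sharpens [1, Lemma 3.4] so that it yields the required decrease of $x^Ts$.

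One assertion of [1] needs correction: the largest $\theta$ passing the adaptive test can exceed $\frac1{4n}$. This does not harm the iteration bound, which we prove both for the uncapped algorithm and for the algorithm capped at $\frac1{4n}$.

Section 2 recalls the algorithm, and Section 3 contains the whole proof. Section 4, on which that proof does not depend, treats other choices of $\theta$. Section 5 concludes.

Throughout, $e$ is the all-ones vector and $\|\cdot\|$ is the Euclidean norm. Products, quotients, square roots, absolute values and inequalities of vectors are taken componentwise.

### 1.1. The LO problem

Let $A\in\mathbb R^{m\times n}$ have rank $m$. We study the pair

$$(P)\quad \min\{c^Tx \mid Ax=b,\ x\ge0\},\qquad (D)\quad \max\{b^Ty\mid A^Ty+s=c,\ s\ge0\}.$$

Every optimal solution $(x^*,y^*,s^*)$ satisfies $x^*s^*=0$. The residuals of a triple $(x,y,s)$ are $r_b=b-Ax$ and $r_c=c-A^Ty-s$. The triple is an *$\varepsilon$-solution* if $x,s\ge0$ and $\max\{x^Ts,\|r_b\|,\|r_c\|\}\le\varepsilon$.

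## 2. Infeasible full-Newton step IPM

### 2.1. The perturbed problems

We assume that some optimal solution and some $\zeta>0$ satisfy

$$\|x^*+s^*\|_\infty\le\zeta. \tag{1}$$

This follows from the hypothesis $\|x^*+s^*\|\le\zeta$ of [1]. The starting point is $(\zeta e,0,\zeta e)$, and its residuals are $r_b^0$ and $r_c^0$. For $0<\nu\le1$, the perturbed problems have the equality constraints

$$b-Ax=\nu r_b^0,\qquad c-A^Ty-s=\nu r_c^0. \tag{2}$$

To a solution of (2) with $x,s>0$ we attach

$$\mu=\nu\zeta^2,\qquad v=\sqrt{\frac{xs}{\mu}},\qquad \delta=\|e-v\|. \tag{3}$$

At the starting point, $\nu=1$ and $\delta=0$.

### 2.2. Search directions

For $0<\theta<1$, the directions of [1] are defined by

$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=(1-\theta)\mu v-xs. \tag{4}$$

This system has a unique solution because $A\operatorname{diag}(x/s)A^T$ is positive definite. The new triple

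$$(x^+,y^+,s^+)=(x+\Delta x,\ y+\Delta y,\ s+\Delta s)$$

satisfies (2) with $\nu^+=(1-\theta)\nu$. We write $\mu^+,v^+,\delta^+$ for the corresponding quantities in (3).

### 2.3. Description of the algorithm

Put

$$\rho=\delta+\theta\sqrt n,\qquad \gamma=\frac{n\theta\left(2+(1-\theta)^2+(1-\delta)^2\right)}{2(1-\delta)}. \tag{5}$$

We call $\theta\in(0,1)$ *admissible* if

$$\gamma^2+(\gamma+\rho)^2\le2(1-\theta)\Big(\frac9{25}-\delta\Big). \tag{6}$$

This is the test of [1] for $\tau=\frac15$, the threshold used for its main theorem.

**Figure 1: The algorithm of [1]**

> **Input:** $\varepsilon>0$, and $\zeta$ as in (1).
>
> Set $(x,y,s):=(\zeta e,0,\zeta e)$ and $\nu:=1$.
>
> **while** $\max\{x^Ts,\|r_b\|,\|r_c\|\}\ge\varepsilon$ **do**
>
> 1. compute $\mu,v,\delta$ from (3);
> 2. take the largest admissible $\theta$ and solve (4);
> 3. set $(x,y,s):=(x^+,y^+,s^+)$ and $\nu:=(1-\theta)\nu$.

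The *capped* algorithm takes instead the largest admissible $\theta\le\frac1{4n}$.

## 3. Analysis of the algorithm

In the lemmas below, $(x,y,s)$ satisfies (2), $x,s>0$, $\delta\le\frac15$ and $0<\theta<1$. We abbreviate $t=1-\theta$ and note that $(1-\delta)e\le v\le(1+\delta)e$.

### 3.1. Effect of the full-Newton step

Define

$$p=\frac{vx^+}{x},\qquad q=\frac{vs^+}{s},\qquad w=\frac{x^+s^+}{\mu^+}.$$

The last equation of (4) reads $sx^++xs^+=xs+t\mu v$. Since $xs=\mu v^2$, we have

$$p+q=v+te,\qquad pq=tw. \tag{7}$$

**Lemma 3.1.** *We have*

$$\|e-w\|\le\delta+\frac{\|(v-te)^2-(p-q)^2\|}{4t}. \tag{8}$$

*If $\|e-w\|\le\frac9{25}$, then $x^+,s^+>0$ and $\delta^+\le\frac15$.*

*Proof.* By (7),

$$4tw=(v+te)^2-(p-q)^2=4tv+(v-te)^2-(p-q)^2,$$

which gives (8). If $\|e-w\|\le\frac9{25}$, then $w\ge\frac{16}{25}e$. Thus $p$ and $q$ have positive sum and positive product, so both are positive. Moreover $v^+=\sqrt w\ge\frac45e$, whence

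$$\delta^+=\Big\|\frac{e-w}{e+v^+}\Big\|\le\frac59\cdot\frac9{25}=\frac15.\qquad\square$$

**Lemma 3.2.** *Let $\Phi=\max\{x^Ts,\ n\mu,\ \|r_b\|,\ \|r_c\|\}$, and let $\Phi^+$ be its value after the step. Then $\Phi^+\le(1-\frac\theta2)^2\Phi$.*

*Proof.* The last three entries are multiplied by $t\le(1-\frac\theta2)^2$. For the first, (7) gives

$$(x^+)^Ts^+=\mu\,p^Tq\le\frac\mu4\|v+te\|^2\le\frac\mu4\left(\|v\|+t\sqrt n\right)^2. \tag{9}$$

Both $\mu\|v\|^2=x^Ts$ and $n\mu$ are at most $\Phi$, so the right side is at most $\frac14(1+t)^2\Phi=(1-\frac\theta2)^2\Phi$. $\square$

### 3.2. Upper bound for $\|p-q\|$

**Lemma 3.3.** *We have*

$$\|p-q\|\le t\delta+\frac{\theta\,(n+\|v\|^2)}{1-\delta}.$$

*Proof.* Put

$$x_\nu=(1-\nu)x^*+\nu\zeta e,\qquad s_\nu=(1-\nu)s^*+\nu\zeta e.$$

Together with $(1-\nu)y^*$, these vectors solve (2). Hence $x-x_\nu$ and $x^+-x_{t\nu}$ lie in the null space of $A$, while $s-s_\nu$ and $s^+-s_{t\nu}$ lie in its row space. Multiply the first space by $v/x$ and the second by $v/s$. They remain orthogonal, because $(v/x)(v/s)=e/\mu$.

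Let $g=vx_\nu/x$ and $h=vs_\nu/s$. In each coordinate, one of $x_\nu,s_\nu$ equals $\nu\zeta$ by complementarity, and the other lies in $(0,\zeta]$ by (1). So $g,h>0$ and $gh\le e$. Orthogonality of $v-g$ and $v-h$ gives

$$(1-\delta)\|g+h\|\le v^T(g+h)=\|v\|^2+g^Th\le\|v\|^2+n. \tag{10}$$

Since $0\le x^*\le\zeta e$, we have $tx_\nu\le x_{t\nu}\le x_\nu$, and likewise $ts_\nu\le s_{t\nu}\le s_\nu$. Take the midpoint $\lambda=\frac{1+t}2$ of $[t,1]$. Then

$$g'=\frac vx(x_{t\nu}-\lambda x_\nu),\qquad h'=\frac vs(s_{t\nu}-\lambda s_\nu)$$

satisfy $|g'|\le\frac\theta2g$ and $|h'|\le\frac\theta2h$. The two vectors

$$\begin{aligned}
p-\lambda v-g'&=\frac vx\left[(x^+-x_{t\nu})-\lambda(x-x_\nu)\right],\\
q-\lambda v-h'&=\frac vs\left[(s^+-s_{t\nu})-\lambda(s-s_\nu)\right]
\end{aligned}$$

are orthogonal, so their difference and their sum have equal norms. By (7), their sum is $t(e-v)-(g'+h')$. Therefore

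$$\|p-q\|\le t\delta+\|g'+h'\|+\|g'-h'\|\le t\delta+\theta\|g+h\|, \tag{11}$$

and (10) finishes the proof. $\square$

### 3.3. Value for $\theta$

**Lemma 3.4.** *Every admissible $\theta$ gives $x^+,s^+>0$ and $\delta^+\le\frac15$. The value $\theta=\frac1{11n}$ is admissible.*

*Proof.* Since $\delta\le\frac15$, we have $\|v\|^2\le n(1+\delta)^2\le n\left(1+(1-\delta)^2\right)$. Lemma 3.3 and (5) thus give $\|p-q\|\le\rho+2\gamma$. Also $\|v-te\|\le\rho$. Using $\|z^2\|\le\|z\|^2$ in (8), and then (6), we get

$$\|e-w\|\le\delta+\frac{\rho^2+(\rho+2\gamma)^2}{4t}=\delta+\frac{\gamma^2+(\gamma+\rho)^2}{2t}\le\frac9{25}.$$

Lemma 3.1 now proves the first assertion.

Let $\theta=\frac1{11n}$. Since $\frac3{1-\delta}+1-\delta$ increases on $[0,\frac15]$,

$$\gamma\le\frac1{22}\Big(\frac3{1-\delta}+1-\delta\Big)\le\frac{91}{440},\qquad \rho\le\frac15+\frac1{11}=\frac{128}{440}.$$

The left side of (6) is at most $(91^2+219^2)/440^2=56242/440^2$. The right side is at least $2\cdot\frac{10}{11}\cdot\frac4{25}=56320/440^2$. $\square$

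We arrive at the main result.

**Theorem 3.5.** *Let $A$ have full row rank, and let $(P)$ and $(D)$ have an optimal solution with $\|x^*+s^*\|_\infty\le\zeta$, where $\zeta>0$. Let $0<\varepsilon<\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}$. Then the algorithm in Figure 1, capped or not, is well defined, and all its update parameters $\theta_0,\theta_1,\dots$ are at least $\frac1{11n}$. For every positive lower bound $\theta$ of these parameters, it stops with an $\varepsilon$-solution after at most*

$$\left\lceil\frac1\theta\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}}{\varepsilon}\right\rceil \tag{12}$$

*iterations. In particular, this holds for $\theta=\min\{\frac1{4n},\theta_0,\theta_1,\dots\}\in[\frac1{11n},\frac1{4n}]$.*

*Proof.* Initially (2) holds, $x,s>0$ and $\delta\le\frac15$. At any iterate with these properties, the solutions of (6) in $[0,1]$ form a compact set that contains $\frac1{11n}$ and excludes $1$. So the largest admissible value exists, with or without the cap, and is at least $\frac1{11n}$. By Lemma 3.4, the next iterate has the same properties.

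The initial value of $\Phi$ is $\Phi_0=\max\{n\zeta^2,\|r_b^0\|,\|r_c^0\|\}$. By Lemma 3.2, after $k\ge1$ iterations

$$\Phi\le\Big(1-\frac\theta2\Big)^{2k}\Phi_0<\exp(-k\theta)\,\Phi_0.$$

Hence the loop ends no later than at the value of $k$ in (12). $\square$

For larger $\varepsilon$, the starting point is already an $\varepsilon$-solution. The rounding in (12) is left implicit in [1]. It is necessary, since the unrounded expression can lie strictly between $0$ and $1$.

## 4. Other choices of $\theta$

We add three complements, which cover the other ways of reading the statement in [1].

**Remark 4.1.** The uncapped parameter need not stay below $\frac1{4n}$. Let $n\ge4$, and consider the first iteration, where $\delta=0$. For $\theta=\frac1{4n}$ we have $\gamma\le\frac12$ and $\rho\le\frac18$. The left side of (6) is at most $\frac{41}{64}$, and the right side is at least $\frac{27}{40}>\frac{41}{64}$. So slightly larger values are admissible too.

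**Remark 4.2.** Formula (5) is the definition [1, (25)] to which the algorithm refers. In [1, (30)], however, the numerator has $(1+\delta)^2$ in place of $(1-\delta)^2$. Call this larger quantity $\tilde\gamma$. For $n\ge2$, the range considered in [1], Theorem 3.5 also holds with $\tilde\gamma$ in the test. We show this by maintaining $\delta\le0.19$.

For such $\delta$, the value $\theta=\frac1{11n}$ gives $\tilde\gamma<0.248$ and $\rho<0.255$. It passes the test, because $0.248^2+0.503^2<2\cdot\frac{21}{22}\cdot0.17$. Now let $\theta\ge\frac1{11n}$ pass the test, and put

$$R=\rho+2\tilde\gamma,\qquad Q=\delta+\frac{n\theta(1+(1+\delta)^2)}{1-\delta}.$$

The test reads $\rho^2+R^2\le4t(\frac9{25}-\delta)$. It gives $3n\theta\le R\le\frac65$, so $t\ge\frac45$ and

$$(R-Q)(R+Q)\ge(n\theta)^2(1+t^2)(5+t^2)\ge\frac9{121}.$$

Lemma 3.3 gives $\|p-q\|\le Q$, so (8) yields $\|e-w\|\le\frac9{25}-\frac9{484}<1-0.81^2$. As in Lemma 3.1, it follows that $x^+,s^+>0$ and $\delta^+\le0.19$.

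Finally, every value in $[\frac1{11n},\frac1{4n}]$ may be used with no test at all.

**Proposition 4.3.** *Under the hypotheses of Theorem 3.5, let $n\ge2$, and replace the adaptive choice by arbitrary values $\theta_k\in(0,\frac1{4n}]$. Then the iterates remain positive, and the bound (12) holds for every positive lower bound $\theta$ of the $\theta_k$.*

*Proof.* We maintain $\delta\le\frac15$ and $\|v\|\le1.005\sqrt n$. Consider one step with parameter $\theta\le\frac1{4n}$, so that $t\ge\frac78$. In the proof of Lemma 3.3,

$$gh\le\sqrt{gh}\le\tfrac12(g+h)\le v(g+h).$$

Thus $v(g+h)-gh$ is nonnegative, and by (10) its entries sum to $\|v\|^2$. Hence $\frac45\|g+h\|\le\|v\|^2+\|gh\|\le1.011n+\sqrt n$. For $n\ge2$, (11) gives

$$\|p-q\|\le\tfrac15+\theta\left(1.27n+\tfrac54\sqrt n-\tfrac15\right)\le\tfrac15+2.07\,n\theta<0.72.$$

Also $\|v-te\|\le\rho<0.38$. The two squared vectors in (8) have a nonnegative inner product, so

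$$\|e-w\|\le\frac15+\frac{\sqrt{0.38^4+0.72^4}}{3.5}<\frac9{25},$$

and Lemma 3.1 applies. By (9),

$$\|v^+\|\le\frac{1.005+t}{2\sqrt t}\sqrt n\le1.005\sqrt n,$$

because the concave function $2.01\sqrt t-t$ exceeds $1.005$ at $t=\frac78$ and at $t=1$. This completes the induction, and Lemma 3.2 gives (12) as before. $\square$

## 5. Conclusions

We have proved the iteration bound of [1] for the same directions and the same adaptive test, assuming full row rank and (1). Apart from complementary slackness, the proof uses only elementary linear algebra. The sum of the scaled new iterates is prescribed by the Newton system, and their difference is bounded by orthogonality. Positivity, proximity and the decrease of $x^Ts$ all follow from these two facts. For $n\ge2$, a small refinement of the same estimate also permits the constant choice $\theta=\frac1{4n}$.
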